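# Scheduling with stochastic holding costs: how the service time distribution sets the regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A single server must finish $N$ jobs whose mean holding costs are unknown and are observed with noise in every time slot. When each job takes exactly $S$ slots, the minimax regret is known to grow like $S^{2/3}$ up to logarithms. We ask how this rate depends on the service time distribution. For mean costs bounded away from zero and any known distribution with finite mean, scaled by $S$, we express the regret exponent through the concave majorant of the distribution's total time on test curve. Every exponent in $[0,2/3]$ occurs, and one index rule attains them all. For Weibull service times, the regret is $\Theta(1)$, $\Theta(S^{1/2})$ or $\Theta(S^{2/3})$ according as the shape parameter is below, at or above one. For a mixture of two exponentials, it is logarithmic if the ratio of the rates lies in $(1,3]$ and polynomial if the ratio exceeds $3$. For geometric service times we obtain the rate $\Theta(N^{3/2}S^{1/2})$, tight in both parameters.

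## 1 Introduction

We consider jobs that incur random holding costs until they are completed. The scheduler does not know the mean costs and must estimate them while serving the jobs. Lee and Vojnovic [1] introduced this problem, motivated by content moderation, data processing and medical triage. For deterministic service times of length $S$, they showed that the regret is of order $S^{2/3}$ up to logarithms. They proved an upper bound with the same exponent for geometric service times.

The exponent $2/3$ arises because a half-finished job costs as much per slot as an untouched one. A scheduler that discovers it has started the wrong job must either finish that job or set aside work that has removed nothing from the system. This dilemma is a property of the service times. With memoryless service times, an interruption loses nothing. With a decreasing hazard rate, even an informed scheduler keeps alternating between jobs, so early mistakes can be corrected later.

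This suggests a question: *which service time distributions make holding costs expensive to learn, and how expensive?* Table 1 gives the answer for standard distributions.

| Distribution of $Y$ | Minimax regret |
|---|---|
| Deterministic, uniform, lognormal, Pareto (type I); gamma or Weibull with shape $>1$ | $\Theta(S^{2/3})$ |
| The family in Theorem 3.4(c), $p\ge1$ | $\Theta(S^{(p+1)/(2p+1)})$ |
| Exponential | $\Theta(S^{1/2})$ |
| Mixture of two exponentials, rate ratio $r>3$ | $\Theta(S^{\beta}(\log S)^{\beta-1})$, $\beta=\frac12-\frac1{r-1}$ |
| Mixture of two exponentials, $1<r\le3$; Lomax | $\Theta(\log S)$ |
| Weibull with shape $<1$ | $\Theta(1)$ |

*Table 1. Service times are $\lceil SY\rceil$ with $\mathbb EY<\infty$, the number of jobs is fixed, and $S\to\infty$.*

### Related work

The closest work is [1]. For $N$ jobs of distinct classes with deterministic length $S$, it proves the bounds $\tilde O(NS^{2/3}+N^{3/2}S^{1/2})$ and $\Omega(N^{2/3}S^{2/3}+NS^{1/2})$. For geometric lengths it proves $\tilde O(N^{5/3}S^{2/3})$ and leaves a sharper analysis open. The complementary problem of learning service rates is studied in [2, 3, 4]. Uncertain holding costs with a known probabilistic model are treated in [5, 6].

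With known costs, the optimal policy is the index rule of Sevcik [7] and Gittins [8]. Its relation to the hazard rate is developed in [9]. Our regret identity is a quantitative form of Weber's prevailing charge argument [10], and it extends Lemma B.1 of [1]. A related expression for the optimal cost appears in [11]. The total time on test curve comes from reliability theory [12].

Our results have two analogues in online learning. Curvature of the decision set gives logarithmic regret for following the leader [13], and a decreasing hazard rate plays a similar role here. The geometry of a partial monitoring game also determines its regret exponent [14, 15]. In those games the exponent $2/3$ reflects costly exploration, whereas here every waiting job is observed for free.

### Summary of contributions

In Section 3 we define an explicit functional of the service time distribution. It bounds the regret of an empirical index rule from above (Theorem 3.1) and the regret of every policy from below (Theorem 3.2). As a result, it determines the regret exponent of every distribution (Theorem 3.3).

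Theorem 3.4 translates this into conditions on the distribution. The regret is $o(S^{1/2})$ exactly when the hazard rate is strictly decreasing. If the hazard rate at zero exists, the regret is $\Theta(S^{2/3})$ exactly when that rate is below the Gittins index of a new job.

In Section 4 we derive the last three rows of Table 1 and study the dependence on $N$. The bound $\tilde O(NS^{2/3}+N^{3/2}S^{1/2})$ of [1] extends to every distribution with mean $S$, and the geometric case is settled up to absolute constants. All proofs are in the appendix.

## 2 Problem formulation

There are $N\ge2$ jobs, all present initially. Their service times $X_1,\dots,X_N$ are independent copies of a positive integer random variable $X$ with mean $M<\infty$. The scheduler knows the distribution of $X$ and learns $X_i$ only when job $i$ completes. The *age* of a job is the amount of service it has received.

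If job $i$ is present in slot $n$, it incurs the cost $\xi_{i,n}$. These costs are independent of each other and of the service times. For each $i$ they are identically distributed and sub-Gaussian with parameter $1$, with unknown mean $c_i\in[1/2,1]$.

In each slot, a policy observes the costs of the jobs present and then serves one unfinished job. It may randomize and preempt. If $T_i$ is the completion time of job $i$, the expected total cost is $\mathbb E\sum_ic_iT_i$. The *regret* is the excess of this cost over the least cost attainable when $c$ is known. We write $R_N(X)$ for the infimum over policies of the worst-case regret.

The means in [1] range over $[0,1]$, although its hard instances have means near $1/2$. We keep the means away from zero because otherwise the noise can swamp the costs altogether. That forces regret $\Omega(S^{1/2})$ for every distribution (Remark E.2) and hides the faster rates.

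## 3 Algorithms and regret bounds

We first introduce the quantities on which the algorithm and both bounds depend.

**Prices and deficits.** For $a=0,1,\dots$ let
$$q_a=\mathbb P[X>a],\qquad u_a=\sum_{b<a}q_b,$$
and write $q(\mathcal A)=\sum_{a\in\mathcal A}q_a$ for a set of ages $\mathcal A$. The points $(u_a,1-q_a)$ form the total time on test curve. Let $\Phi_X$ be the least nondecreasing concave function on $[0,\infty)$ lying above them.

The *price* $g_a$ is the slope of $\Phi_X$ on $(u_a,u_{a+1})$. The *deficit* is $D_a=\Phi_X(u_a)-(1-q_a)$. If $q_a=0$, put $g_a=g_{a-1}$. Also put $q_\infty=D_\infty=0$ and $u_\infty=M$. The function $\Phi_X$ rises from $0$ to $1$ on $[0,M]$ and has its corners on the curve. Therefore
$$g_0\ge g_1\ge\dots>0,\qquad D_a\ge0,\qquad q_a=D_a+\sum_{b\ge a}q_bg_b,\tag{1}$$
$$D_a=0\quad\text{if } a=0\text{ or }g_a<g_{a-1}.\tag{2}$$

The price is the running minimum of the Gittins index. With known costs it is optimal to serve a job maximizing $c_ig_{a_i}$, where $a_i$ is its age. The deficit measures the loss from interrupting a job at age $a$.

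**Inversions.** After $t$ slots the costs are known to a precision $\epsilon$ of about $t^{-1/2}$. Units of service whose prices agree to this precision may be put in the wrong order. We measure the resulting loss by
$$I(t,\epsilon)=\epsilon\sum_{a<t}\sum_{b\ge0}q_aq_bg_a\,\mathbf 1\{|\log(g_a/g_b)|\le\epsilon\}.$$

**Commitment.** Suppose that the wrong job has been served to age $t$. The scheduler can continue to any age $s$, paying for further inversions, and then interrupt the job, paying its deficit. The cheapest option costs
$$\kappa(t,\epsilon)=\min_{t\le s\le\infty}\{D_s+\epsilon g_t(u_s-u_t)\}$$
per unit of competing work. Accordingly, define
$$\mathcal W(t,\epsilon)=\{b\ge t:g_b\ge e^{-\epsilon}g_t\},\qquad m(t,\epsilon)=q(\mathcal W(t,\epsilon)),\qquad K(t,\epsilon)=m(t,\epsilon)\,\kappa(t,\epsilon).$$

We weight both losses by the chance of an estimation error of size $\epsilon$:
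$$H_\gamma(t)=\sup_{0<\epsilon\le1/8}e^{-\gamma t\epsilon^2}\big(I(t,\epsilon)+K(t,\epsilon)\big).$$
We write $H$ for $H_\gamma$ with $\gamma=10^{-3}$.

### 3.1 Empirical index rule with exit ages

Let $\mathcal T=\{1,2,4,\dots\}$. *Epoch* $t\in\mathcal T$ consists of the slots in $(t/2,t]$. Its *exit age* $s_t$ is the smallest minimizer in the definition of $\kappa(t,t^{-1/2})$. Let $\hat c_{i,t}$ be the average of the first $\lceil t/2\rceil$ costs of job $i$, projected onto $[1/2,1]$.

> **Algorithm 1.** While unfinished jobs remain:
>
> 1. Let $t$ be the current epoch. Choose an unfinished job maximizing $\hat c_{i,t}\,g_{a_i}$, breaking ties by label.
> 2. Serve it for one slot. Continue until it completes or its age $a$ satisfies $D_a=0$ or $a=s_t$.

One execution of step 2 is called a *run*. When $X=S$ is deterministic, the algorithm preempts during roughly the first $S^{2/3}$ slots and never afterwards. It thus recovers the preemptive-then-nonpreemptive structure of [1]. When the hazard rate is nonincreasing, all deficits vanish and the algorithm may preempt in any slot.

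**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $X$ and $N$, the regret of Algorithm 1 is at most*
$$CN^2\Big(1+\sum_{t\in\mathcal T}H(t)\Big).$$

The proof starts from an exact decomposition of the regret into inversions and deficits, pair by pair. The main difficulty is that unequal costs can make one age of a job compete with a very different age of another. Lemma A.2 bounds these terms by those that arise with equal costs.

### 3.2 Regret lower bound

**Theorem 3.2.** *For every $X$ and $N$,*
$$R_N(X)\ge\frac1{32N^2}\,\sup_{t\ge1}H_{4N}(t).$$

To prove this, we stop an arbitrary policy when a job first reaches age $t$. By then it has seen at most $Nt$ costs per job. It therefore cannot rule out that some younger job is slightly more, or slightly less, expensive.

### 3.3 Regret exponents

Fix $N$ and a positive random variable $Y$ with finite mean and distribution function $F$. For $X=\lceil SY\rceil$ put
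$$R(S)=R_N(X),\qquad \mathcal H(S)=1+\sup_tH(t).$$
Here and in Section 4.1, $S\to\infty$ and implied constants may depend on $N$ and $Y$. All upper bounds are attained by Algorithm 1.

Theorems 3.1 and 3.2 use different values of $\gamma$. A change of time scale reconciles them.

**Theorem 3.3.** *For every $Y$,*
$$\mathcal H(4000NS)\lesssim R(S)\lesssim\mathcal H(S)\log S.$$
*Hence $\log R(S)/\log S$ and $\log\mathcal H(S)/\log S$ have the same upper limit and the same lower limit.*

To evaluate the exponent, let $U(x)=\mathbb E\min\{Y,x\}$. Let $\Phi$ be the least nondecreasing concave function on $[0,\infty)$ with $\Phi(U(x))\ge F(x)$ for all $x\ge0$. Put
$$\Delta(x)=\Phi(U(x))-F(x),\qquad G=\sup_{x>0}\frac{F(x)}{U(x)}=\Phi'(0+).$$
The number $G\ge1/\mathbb EY$ is the Gittins index of a new job. We say that $Y$ has a *strictly decreasing hazard rate* if $1-F(x)=\exp(-\int_0^xh)$ for a strictly decreasing function $h$.

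**Theorem 3.4.**

*(a) For every $Y$, $R(S)=\Omega(1)$ and $R(S)=O(S^{2/3})$.*

*(b) If $Y$ has a strictly decreasing hazard rate, then $R(S)=o(S^{1/2})$. Otherwise $R(S)=\Omega(S^{1/2})$.*

*(c) If $\Delta(x)=\Theta(x^p)$ as $x\downarrow0$, where $p\ge1$, then $R(S)=\Theta(S^{(p+1)/(2p+1)})$. Every $p\ge1$ occurs.*

*(d) If $\Delta$ vanishes near $0$ and $Y$ does not have a strictly decreasing hazard rate, then $R(S)=\Theta(S^{1/2})$.*

*(e) Suppose that $f_0=\lim_{x\downarrow0}F(x)/x$ exists in $[0,\infty]$. If $f_0<G$, then $R(S)=\Theta(S^{2/3})$. Otherwise $R(S)=o(S^{2/3})$.*

Every distribution in the first row of Table 1 has $f_0<1/\mathbb EY$, so part (e) applies. The exponential distribution falls under part (d).

## 4 Extensions

### 4.1 Decreasing hazard rates

When the hazard rate is decreasing, commitment costs nothing. The regret then depends on how much work is done at nearly constant price.

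**Theorem 4.1.**

*(a) If $1-F(x)=\exp(-x^k)$ with $0<k<1$, then $R(S)=\Theta(1)$.*

*(b) If $1-F(x)=(1+x)^{-k}$ with $k>1$, then $R(S)=\Theta(\log S)$.*

*(c) If $1-F(x)=we^{-x}+(1-w)e^{-rx}$ with $0<w<1$ and $r>1$, then*
$$R(S)=\begin{cases}\Theta(\log S),&r\le3,\\ \Theta\big(S^\beta(\log S)^{\beta-1}\big),&r>3,\end{cases}\qquad\beta=\frac12-\frac1{r-1}.$$

In part (c), an old job almost certainly belongs to the slow component and is nearly memoryless. When $r>3$, enough jobs survive into this regime for it to dominate the regret. Theorems 3.4 and 4.1 together realize every exponent in $[0,2/3]$.

### 4.2 Many jobs

**Theorem 4.2.** *The following bounds hold with absolute constants.*

*(a) For every $X$ with mean $M$, the regret of Algorithm 1 is*
$$O\big((NM^{2/3}+N^{3/2}M^{1/2})\sqrt{\log N}\big).$$

*(b) If $X$ has a nonincreasing hazard rate, its regret is $O(N^{3/2}M^{1/2})$.*

*(c) If $X$ is geometric with mean $M$, then $R_N(X)=\Theta(N^{3/2}M^{1/2})$. This remains true when the mean costs range over $[0,1]$.*

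Part (c) answers the question of [1] about geometric service times, for jobs of distinct classes with a common service rate.

## 5 Conclusion and future work

The cost of learning holding costs ranges from a constant to order $S^{2/3}$, depending on the service time distribution. The behavior of the distribution near zero determines exponents above $1/2$. The flatness of the hazard rate determines exponents below $1/2$. Deterministic jobs are among the hardest, although their lengths are perfectly predictable.

We have assumed one known service time distribution for all jobs, and we obtained the exact dependence on $N$ only in the geometric case. It remains open to find the joint dependence on $N$ and $S$ for the other rows of Table 1, and to allow job-dependent distributions.

## A Properties of prices and deficits

In Appendices A–D and F.2, the constants implied by $\lesssim$ are absolute. The functions $I,K,m,\kappa$ are nondecreasing in $\epsilon$, and $I$ is nondecreasing in $t$.

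**Lemma A.1.** *Let $t\ge1$ and $0<\epsilon\le3$.*

*(a) $I(t,\epsilon)\lesssim\epsilon\min\{t,M\}$.*

*(b) $D_t\le tg_t$, $\ \kappa(t,\epsilon)\le\min\{D_t,\epsilon g_tm(t,0)\}$ and $g_tm(t,0)\le q_t$. Moreover,*
$$K(t,\epsilon)\lesssim\min\{t,\ MD_t,\ \epsilon M,\ \epsilon/g_t\}.$$

*(c) Let $\Lambda\ge1$ and let $\alpha$ be the least age with $g_\alpha\le\Lambda g_t$. Then $q_s\ge(1-\Lambda sg_t)q_\alpha$ for $s\ge\alpha$.*

*(d) If $\log g_a$ varies by at most $3\epsilon$ on $\mathcal A\subseteq[0,t)$, then $\epsilon g_tq(\mathcal A)^2\le3I(t,\epsilon)$.*

*Proof.* (a) In the sum defining $I$, use $g_a\le e^3g_b$, $\sum_bq_bg_b=1$ and $u_t\le\min\{t,M\}$.

(b) Let $\alpha\le t$ be the last age with $D_\alpha=0$. By (2) the price is constant on $[\alpha,t]$, so (1) gives $D_t\le g_t(u_t-u_\alpha)\le tg_t$.

Let $z\ge t$ be the first age with $D_z=0$, possibly $z=\infty$. The price equals $g_t$ on $[t,z)$, so $u_z-u_t\le m(t,0)$. The choices $s=t$ and $s=z$ now bound $\kappa$. Finally, $m\le M$, and (1) gives $g_tm(t,\epsilon)\le e^\epsilon q_t$ for all $\epsilon\ge0$.

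(c) By (2), $D_\alpha=0$. Hence $q_\alpha-q_s\le\sum_{\alpha\le a<s}q_ag_a\le\Lambda sg_tq_\alpha$.

(d) Split $\mathcal A$ into three sets on each of which $\log g_a$ varies by at most $\epsilon$. Use $g_a\ge g_t$ and the Cauchy–Schwarz inequality. ∎

In particular,
$$H(t)\lesssim\min\{t,M/\sqrt t\},\qquad\sum_{t\in\mathcal T}\ \sup_{\epsilon\le1/8}e^{-t\epsilon^2/1000}I(t,\epsilon)\lesssim\sqrt M.\tag{3}$$

**Lemma A.2.** *Let $|\theta|\le\log2$, $0<\epsilon\le3$ and $\mathcal B=\{b:g_b\ge e^{-\epsilon}g_t\}$. Then*
$$\epsilon\sum_{a<t}\sum_{b\in\mathcal B}q_aq_bg_a\mathbf 1\{|\theta+\log(g_b/g_a)|\le\epsilon\}\lesssim I(2t,\epsilon).$$

*Proof.* Write $\mathcal W=\mathcal W(t,\epsilon)$ and $m=q(\mathcal W)$, so that $\mathcal B=[0,t)\cup\mathcal W$.

*Terms with $b<t$.* Let $w_k$ be the sum of $q_a\sqrt{g_a}$ over the ages $a<t$ with $\lfloor\epsilon^{-1}\log g_a\rfloor=k$. In a nonzero term we have $g_a\lesssim\sqrt{g_ag_b}$, and the difference between the indices $k$ of $a$ and $b$ takes at most four values. By Cauchy–Schwarz, these terms sum to $\lesssim\epsilon\sum_kw_k^2\lesssim I(t,\epsilon)$.

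*Terms with $b\in\mathcal W$.* Here $a$ lies in
$$\mathcal A=\{a<t:\theta-2\epsilon\le\log(g_a/g_t)\le\theta+\epsilon\}.$$
On this set $g_a\le\Lambda g_t$, where $\Lambda=2e^3$. These terms therefore sum to at most $\Lambda\epsilon g_t\,m\,q(\mathcal A)$. If $m\le q(\mathcal A)$, Lemma A.1(d) finishes the proof.

Suppose that $m>q(\mathcal A)$, and let $m'=q(\mathcal W\cap[t,2t))$. Since $I(2t,\epsilon)\ge e^{-3}\epsilon g_tmm'$, it suffices to show that $m'\gtrsim q(\mathcal A)$. This is clear if $m'\ge m/2$. Otherwise $[t,2t]\subseteq\mathcal W$, so $m'\ge tq_{2t}$, and (1) gives $q_{2t}\ge e^{-3}g_tm/2$.

If $tg_t\ge1/(4\Lambda)$, it follows that $m'\gtrsim m$. If $tg_t<1/(4\Lambda)$, take $\alpha$ as in Lemma A.1(c). Then $\mathcal A\subseteq[\alpha,t)$ and $q(\mathcal A)\le tq_\alpha\le2tq_{2t}\le2m'$. ∎

## B An exact expression for the expected regret

Generate all costs $\xi_{i,n}$ in advance, and call this array the *tape*. Its $n$th row holds the costs for slot $n$. The argument below applies to any policy whose decisions depend only on the tape, its own random bits and past completions.

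*Unit* $(i,a)$ is the slot of service that takes job $i$ from age $a$ to age $a+1$. Let $x_{\max}\le\infty$ be the supremum of the support of $X$. For $i\ne j$, the *$\{i,j\}$-schedule* is obtained by running the policy with $X_i$ and $X_j$ replaced by $x_{\max}$. It is independent of $(X_i,X_j)$. It agrees with the actual schedule until the first of these two jobs actually completes.

In the $\{i,j\}$-schedule, let $A_b$ be the age of job $i$ when unit $(j,b)$ is served. If $q_b>0$ and this unit is never served, then job $i$ is served infinitely often, and we put $A_b=\infty$. Define
$$L_{ij}=\sum_bq_b\Big[c_iD_{A_b}+\sum_{a<A_b}q_a(c_jg_b-c_ig_a)_+\Big].\tag{4}$$
We call the two kinds of terms *deficit terms* and *inversion terms*. All are nonnegative.

**Lemma B.1.** *The regret of any policy equals $\sum_{i\ne j}\mathbb EL_{ij}$.*

*Proof.* Condition on everything except $X_i$ and $X_j$. Unit $(j,b)$ actually delays job $i$ if and only if $X_j>b$ and $X_i>A_b$. By (1), the expected delay of $i$ caused by $j$ is
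$$\sum_bq_bq_{A_b}=\sum_bq_bD_{A_b}+\sum_{a,b}q_aq_bg_a\mathbf 1\{(j,b)\text{ precedes }(i,a)\}.$$
Multiply by $c_i$ and add the same expression with the jobs exchanged. Exactly one of $(i,a)$ and $(j,b)$ comes first, so the result is
$$\sum_{a,b}q_aq_b\min\{c_ig_a,c_jg_b\}+L_{ij}+L_{ji}.$$
A completion time is the job's own service time plus its delays. The expected cost is therefore $\sum_{i\ne j}\mathbb EL_{ij}$ plus a constant that does not depend on the policy.

Consider the policy that always serves a job maximizing $c_ig_{a_i}$, with ties broken by label. It creates no inversion because prices are nonincreasing. It interrupts a job only when the job's price drops, so by (2) it pays no deficit. Every $L_{ij}$ vanishes for this policy, and hence the constant is the optimal cost. ∎

## C Proof of Theorem 3.1

**Estimation errors.** Let $\eta_{i,t}=|\log(\hat c_{i,t}/c_i)|\le\log2$. Since $\eta_{i,t}\le2|\hat c_{i,t}-c_i|$,
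$$\mathbb P[\eta_{i,t}>z]\le2e^{-tz^2/16}.\tag{5}$$
Fix $i\ne j$, let $\theta=\log(c_j/c_i)$, and put
$$\epsilon_t=\max\Big\{t^{-1/2},\ 2\sup_{t'\in\mathcal T,\,t'\ge t}(\eta_{i,t'}+\eta_{j,t'})\Big\}\le3,\qquad Z_t=\epsilon_t\sqrt t\ge1.$$
A union bound over $t'=2^kt$ gives, for $z\ge1$,
$$\mathbb P[Z_t>z]\le4\sum_{k\ge0}e^{-2^kz^2/256}\lesssim e^{-z^2/256}.\tag{6}$$

**Structure of runs.** Work in the $\{i,j\}$-schedule, and assign each run to the epoch in which it begins. By (2), all units in a run have the same price. When a run of epoch $t$ begins, all ages are less than $t$. Call the run *long* if it brings its job to age $t$ or beyond. Such a run ends no earlier than slot $t$, so each epoch has at most one.

Fix $t$ and write $\epsilon=\epsilon_t$. Let $\mathcal B$ be as in Lemma A.2, and let
$$\mathcal J=\{b\in\mathcal B:|\theta+\log(g_b/g_t)|\le\epsilon\}.$$
Suppose that unit $(i,a)$ lies in a run of epoch $t$ during which job $j$ waits at age $y<t$. The selection rule gives
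$$c_jg_y\le e^{\eta_{i,t}+\eta_{j,t}}c_ig_a\le e^{\epsilon/2}c_ig_a.\tag{7}$$

**Inversion terms.** If $(i,a)$ and $(j,b)$ contribute a positive inversion term, then $b\ge y$ and
$$c_ig_a<c_jg_b\le c_jg_y\le e^{\epsilon/2}c_ig_a.$$
Consequently $b\in\mathcal B$, $|\theta+\log(g_b/g_a)|\le\epsilon$, and the term is $\lesssim\epsilon q_aq_bg_a$. By Lemma A.2, the terms with $a<t$ sum to $\lesssim I(2t,\epsilon)$. The remaining terms come from the long run. They have $t\le a<s_t$, $g_a=g_t$ and $b\in\mathcal J$.

**Deficit terms.** Suppose that $D_{A_b}>0$. The last run of $i$ before $(j,b)$ was then the long run of some epoch $t$, and it stopped at $A_b=s_t$. By (2), the price of that run equals $g_t=g_{s_t}$.

The run containing $(j,b)$ began in a later epoch, in preference to job $i$. Together with (7), this gives
$$e^{-\epsilon/2}c_ig_t\le c_jg_b\le c_jg_y\le e^{\epsilon/2}c_ig_t.$$
Thus $g_b\ge e^{-\epsilon}g_y\ge e^{-\epsilon}g_t$, and again $b\in\mathcal J$.

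**The long run.** Its deficit terms and its inversion terms with $a\ge t$ sum to
$$\lesssim\big[D_{s_t}+\epsilon g_t(u_{s_t}-u_t)\big]q(\mathcal J)\le Z_t\,\kappa(t,t^{-1/2})\,q(\mathcal J).\tag{8}$$
Let $m_0=q(\mathcal J\cap[0,t))$, so that $q(\mathcal J)\le m_0+m(t,\epsilon)$. If $m_0\le m(t,\epsilon)$, the right side of (8) is at most $2Z_tK(t,\epsilon)$. Otherwise, by Lemma A.1(b) and (d), it is at most $2\epsilon g_tm_0^2\le6I(t,\epsilon)$.

**Summation.** We have shown that
$$L_{ij}\lesssim\sum_{t\in\mathcal T}\big[I(2t,\epsilon_t)+Z_tK(t,\epsilon_t)\big].$$
When $\epsilon_t\le1/8$, the bracket is at most $Z_te^{Z_t^2/500}(H(2t)+H(t))$. The random factor has bounded expectation by (6).

When $\epsilon_t>1/8$, the bracket is $\lesssim t^{3/2}$ by Lemma A.1. By (6) this event has probability $\lesssim e^{-t/16384}$, so these contributions sum to $O(1)$. Summing over pairs and applying Lemma B.1 proves the theorem. ∎

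## D Proof of Theorem 3.2

All lower bounds use Gaussian costs with unit variance. Suppose that an event $E$ depends on the tape only through its first $\ell$ rows. The likelihood ratio of these rows under $c$ and $c'$ has second moment $\exp(\ell\|c-c'\|_2^2)$. By Cauchy–Schwarz,
$$\mathbb P_{c'}[E]\ge\mathbb P_c[E]^2\exp(-\ell\|c-c'\|_2^2).\tag{9}$$

For finite $t\le x_{\max}$, let $E_{ij}$ be the event that, in the $\{i,j\}$-schedule, job $i$ is the first of all $N$ jobs to reach age $t$. This event is decided within the first $Nt$ slots.

**Lemma D.1.** *For every policy and every $c$, some pair $i\ne j$ has $\mathbb P_c[E_{ij}]\ge1/N$.*

*Proof.* Let $\mathcal V=\{k:X_k\ge t\}$. By independence, $q_{t-1}^2\mathbb P_c[E_{ij}]$ is the probability that $i,j\in\mathcal V$ and that $i$ reaches age $t$ first in the actual schedule. Summing over pairs,
$$q_{t-1}^2\sum_{i\ne j}\mathbb P_c[E_{ij}]=\mathbb E(|\mathcal V|-1)_+\ge\sum_{j\ge2}\mathbb P[1,j\in\mathcal V]=(N-1)q_{t-1}^2.$$
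There are $N(N-1)$ ordered pairs. ∎

**Lemma D.2.** *Let $t\le x_{\max}$ and $0<\epsilon\le1/8$. Suppose that the first $Nt$ decisions of a policy use only the first $\ell$ rows of the tape. Then its worst-case regret is at least*
$$\frac{e^{-4\ell\epsilon^2}}{32N^2}\big(I(t,\epsilon)+K(t,\epsilon)\big).$$

*Proof.* Let $c^0=(3/4,\dots,3/4)$, and take $i,j$ from Lemma D.1 for $c^0$. Obtain $c^\pm$ by multiplying the $j$th coordinate by $e^{\pm2\epsilon}$. Both vectors lie in $[1/2,1]^N$, within distance $2\epsilon$ of $c^0$. Put $\lambda=e^{-4\ell\epsilon^2}/(4N^2)$.

By (9), $\mathbb P_{c^+}[E_{ij}]\ge\lambda$. On $E_{ij}$, every $b\in\mathcal W(t,\epsilon)$ has $A_b\ge t$. For such $b$ and every $a\ge t$, we have $c^+_jg_b-c^+_ig_a\ge\frac34\epsilon g_t$. The bracket in (4) is therefore at least $\frac34\kappa(t,\epsilon)$. Hence the regret under $c^+$ is at least $\frac34\lambda K(t,\epsilon)$.

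Next take $a<t$ and $b$ with $q_b>0$ and $|\log(g_a/g_b)|\le\epsilon$. Split $E_{ij}$ according to which of $(i,a)$ and $(j,b)$ comes first. Both parts are decided within $Nt$ slots, and one of them has probability at least $1/(2N)$ under $c^0$.

The order with $(i,a)$ first is an inversion under $c^+$. The other order is an inversion under $c^-$. Either inversion contributes at least $\epsilon q_aq_bg_a/2$ to $L_{ij}+L_{ji}$. Applying (9) and summing over $(a,b)$, the regrets under $c^+$ and $c^-$ add up to at least $\lambda I(t,\epsilon)/2$.

The worst-case regret is thus at least $\frac\lambda4\max\{I,K\}\ge\frac\lambda8(I+K)$. ∎

Taking $\ell=Nt$ proves Theorem 3.2. Values $t>x_{\max}$ need not be considered, since for them $H_\gamma(t)\le H_\gamma(x_{\max})$. ∎

## E Proofs of Theorems 3.3 and 3.4

Here and in F.1, $X=\lceil SY\rceil$, $S$ is large, and constants may depend on $N$ and $Y$. We have $M=\Theta(S)$. Theorem 3.2 gives
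$$R(S)\gtrsim I(t,t^{-1/2})+K(t,t^{-1/2})\qquad(t\ge64).\tag{10}$$

### E.1 Discretization

The graph of $\Phi$ over $[0,\mathbb EY]$ is the upper boundary of the convex hull of the closure of the curve $(U(x),F(x))$. So $\Phi$ is continuous and increases strictly from $0$ to $1$ on this interval. If $\Delta>0$ on $(x,x')$, then $\Phi$ is affine on $[U(x),U(x')]$. The set $\{\Delta>0\}$ is open because $F$ is upper semicontinuous.

If $\Phi$ is strictly concave on $[0,\mathbb EY]$, it follows that $F=\Phi\circ U$. Then $F'=\Phi'(U)(1-F)$ almost everywhere, and $Y$ has the strictly decreasing hazard rate $\Phi'(U(x))$. Conversely, a strictly decreasing hazard rate makes $F$ a strictly concave function of $U$. Thus $\Phi$ has an affine piece in $[0,\mathbb EY]$ exactly when $Y$ does not have a strictly decreasing hazard rate.

Let $\Phi_S(v)=\Phi_X(Sv)$. Its slope on $(u_a/S,u_{a+1}/S)$ is $Sg_a$, and $D_a=\Phi_S(u_a/S)-F(a/S)$.

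**Lemma E.1.** *We have $0\le u_a/S-U(a/S)\le1/S$ and $\Phi_S(v)\le\Phi(v)\le\Phi_S(v+2/S)$.*

*If $\Phi$ has constant slope $\varphi$ on $(v_0,v_1)$, then $\Phi_S'=\varphi+O(1/S)$ on each compact subinterval. If $v_0=0$, the subinterval may include $0$.*

*Proof.* The quantity $u_a/S$ is a left Riemann sum of the nonincreasing function $1-F$. This gives the first claim and also $\Phi_S\le\Phi$.

For $a=\lceil Sx\rceil$ we have $F(x)\le\Phi_S(u_a/S)\le\Phi_S(U(x)+2/S)$. The minimality of $\Phi$ gives $\Phi(v)\le\Phi_S(v+2/S)$.

By concavity, the slopes on a compact subinterval lie between the slopes of two fixed chords, one on each side of it. Both chords have slope $\varphi+O(1/S)$. When $v_0=0$, the inequality $\Phi_S(v)\le\varphi v$ replaces the left chord. ∎

### E.2 Proof of Theorem 3.4

**Part (a) and the lower bound in (b).** The bound $O(S^{2/3})$ follows from (3) and Theorem 3.1.

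Fix a compact interval $V\subset(0,\mathbb EY)$ of positive length. Let $\mathcal A$ be the set of ages for which $(u_a/S,u_{a+1}/S)$ meets $V$. By Lemma E.1 and concavity, $q(\mathcal A)\gtrsim S$, the prices on $\mathcal A$ are $\Theta(1/S)$, and $\mathcal A\subseteq[0,t)$ for some $t=\Theta(S)$.

Suppose that $\mathcal A$ is split into $n$ sets, on each of which $\log g_a$ varies by at most $\epsilon$. By Cauchy–Schwarz,
$$I(t,\epsilon)\gtrsim\epsilon S/n.\tag{11}$$
Take $\epsilon=t^{-1/2}$. One can always take $n=O(1/\epsilon)$, so (10) gives $R(S)\gtrsim1$. If $\Phi$ has an affine piece, choose $V$ in its interior. Lemma E.1 then allows $n=1$, so $R(S)\gtrsim\sqrt S$.

**Remark E.2.** If means near zero are allowed, multiply the three cost vectors in Lemma D.2 by $S^{-1/2}$. The bound becomes $\Omega(S^{-1/2}e^{-4Nt\epsilon^2/S}I(t,\epsilon))$. With $t$ as above and $\epsilon=1/8$, (11) shows that this is $\Omega(\sqrt S)$ for every $Y$.

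**The upper bound in (b).** The discrete hazard rates $1-q_{a+1}/q_a$ are decreasing, so all deficits vanish and $K=0$.

Let $\omega_S$ be the greatest length of a subinterval of $[0,M/S]$ on which $\log\Phi_S'$ varies by at most $2S^{-1/4}$. Then $\omega_S\to0$, since otherwise the limit $\Phi$ would have an affine piece in $[0,\mathbb EY]$.

As $\sum_aq_ag_a=1$, we have $I(t,\epsilon)\le\epsilon S\omega_S$ for $\epsilon\le S^{-1/4}$. For larger $\epsilon$ we use Lemma A.1(a). For fixed $\delta>0$ and all $t\ge\delta S$, this gives
$$H(t)\lesssim\frac S{\sqrt t}\Big(\omega_S+e^{-\delta\sqrt S/2000}\Big).$$
These epochs contribute $o(\sqrt S)$. The earlier epochs have $H(t)\lesssim\sqrt t$ and contribute $O(\sqrt{\delta S})$. Let $\delta\downarrow0$.

**Part (c).** Choose $x_0>0$ such that $\Delta(x)=\Theta(x^p)$ holds on $(0,2x_0]$. Then $\Phi$ is linear on $[0,U(2x_0)]$. By Lemma E.1,
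$$Sg_a=G+O(1/S),\qquad D_a=\Delta(a/S)+O(1/S)\qquad(a\le x_0S).$$

For $t\le x_0S$, Lemma A.1(b) gives $K(t,\epsilon)\lesssim\min\{1+S(t/S)^p,\epsilon S\}$. By (3), the terms $I$ and the epochs $t>x_0S$ contribute $O(\sqrt S)$. Hence
$$R(S)\lesssim\sqrt S+\sum_{t\in\mathcal T}\min\{S(t/S)^p,S/\sqrt t\}\lesssim S^{(p+1)/(2p+1)}.$$

For the lower bound take $t=\lceil S^{2p/(2p+1)}\rceil$ and $\epsilon=t^{-1/2}$. Then $\epsilon=\Theta((t/S)^p)$ and $\epsilon S\to\infty$. The set $\mathcal W(t,\epsilon)$ contains $[t,x_0S]$, so $m(t,\epsilon)\gtrsim S$.

If $t\le s\le x_0S$, then $D_s\gtrsim\epsilon$. If $s>x_0S$, then $\epsilon g_t(u_s-u_t)\gtrsim\epsilon$. Thus $K(t,\epsilon)\gtrsim\epsilon S$, and (10) gives the matching bound.

To realize a given $p\ge1$, let $\psi(v)=v-v^p(1-v)/(p+1)$. This is an increasing bijection of $[0,1]$. Solve $U'=1-\psi(U)$ with $U(0)=0$, and put $F=\psi\circ U$. This distribution has mean $1$ and $\Phi(v)=\min\{v,1\}$, so $\Delta(x)=\Theta(x^p)$.

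**Part (d).** The lower bound follows from (b). Suppose that $\Delta=0$ on $[0,x_0]$. Let $t\le x_0S$ and $v=U(t/S)\gtrsim t/S$. By Lemma E.1 and concavity,
$$D_t\le\Phi(v+1/S)-\Phi(v)\le\frac{\Phi(v)}{Sv}\lesssim\frac1t.$$
Hence $K(t,\epsilon)\lesssim\min\{t,S/t\}$, which sums to $O(\sqrt S)$ over $\mathcal T$. The remaining terms contribute $O(\sqrt S)$ by (3).

**Part (e).** Since $U(x)/x\to1$, we have $f_0\le G$, and $G$ is finite whenever $f_0$ is. If $f_0<G$, then $\Delta(x)\sim(G-f_0)x$, and (c) applies with $p=1$.

Suppose that $f_0=G$, and fix $\delta>0$. By (3), the epochs outside $[\delta S^{2/3},S^{2/3}/\delta]$ contribute $O(\sqrt\delta\,S^{2/3})$, and the terms $I$ contribute $O(\sqrt S)$. Only boundedly many epochs remain, and for them we distinguish two cases.

- If $G<\infty$, then $D_t\le Gt/S-F(t/S)=o(t/S)$. Hence $K(t,\epsilon)=o(t)$.
- If $G=\infty$, then $\liminf Sg_t\ge(\Phi(2v)-\Phi(v))/v$ for every fixed $v>0$, so $Sg_t\to\infty$. Hence $K(t,\epsilon)\lesssim\epsilon/g_t=o(\epsilon S)$.

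In both cases these epochs contribute $o(S^{2/3})$. Let $\delta\downarrow0$. ∎

### E.3 Proof of Theorem 3.3

By (3), the epochs $t>M^2$ contribute $O(1)$ to Theorem 3.1. There are $O(\log S)$ other epochs, which proves the upper bound.

For the lower bound, let $k=4000N$ and $X'=\lceil kSY\rceil$, so that $X=\lceil X'/k\rceil$. For a given $c$, let $C^*$ and $C'^*$ be the optimal costs for $X$ and $X'$.

We claim that $C^*\le C'^*/k+N^2$. Divide the units of each $X'$-job into blocks of length $k$, and simulate the optimal policy for $X'$. Whenever it opens a new block of job $i$, give the $X$-job $i$ one slot. If that job completes, draw $X_i'$ from its conditional distribution given $X_i$ and continue the simulation. At most $T_i'/k+N$ blocks have been opened when the $X$-job $i$ completes. This proves the claim.

Now take any policy $\pi$ for $X$. Obtain a policy $\pi'$ for $X'$, reading the same tape, by stretching each slot of $\pi$ into $k$ slots, cut short if the job completes. Completion times grow by a factor of at most $k$. By the claim,
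$$\operatorname{Regret}(\pi')\le k\operatorname{Regret}(\pi)+kN^2.$$
The first $Nt$ decisions of $\pi'$ use at most $Nt/k+N+1$ rows of the tape. Since $4N/k=10^{-3}$, Lemma D.2 applied to $X'$ gives $\mathcal H(kS)\lesssim R(S)+1$. Theorem 3.4(a) absorbs the additive constant. ∎

## F Proofs for Section 4

### F.1 Proof of Theorem 4.1

In all three cases the hazard rate $h$ is decreasing. Hence $K=0$ and
$$g_a=1-e^{-\lambda_a},\qquad\lambda_a=\int_{a/S}^{(a+1)/S}h,\qquad q_ag_a=\mathbb P[X=a+1].$$
For large $S$, every $\lambda_a$ is at most $1$. It follows that $|\log(g_a/g_b)|$ is within a factor $2$ of $|\log(\lambda_a/\lambda_b)|$.

**Upper bounds in (a) and (b).** The function $(x+x_0)^\rho h(x)$ is constant, with $(x_0,\rho)=(0,1-k)$ in (a) and $(x_0,\rho)=(1,1)$ in (b). For $a<b$ this gives
$$\frac{\lambda_b}{\lambda_a}\le\Big(\frac{a+1+x_0S}{b+1+x_0S}\Big)^\rho.$$
For each $a$ and $\epsilon\le1/8$, only $O(1+\epsilon(a+1+x_0S))$ ages $b$ can therefore satisfy $|\log(g_a/g_b)|\le\epsilon$. Using $q_b\le1$, we obtain
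$$H(t)\lesssim t^{-1/2}+t^{-1}\,\mathbb E\big[(X+x_0S)\mathbf 1\{X\le t\}\big].$$
The sum over $\mathcal T$ is $O(1+x_0S\,\mathbb E[1/X])$. In (a) this is $O(1)$, matching Theorem 3.4(a). In (b) we have $\mathbb P[X=a]\lesssim1/S$, so it is $O(\log S)$.

**The logarithmic lower bound in (b) and (c).** Here $h$ is smooth, with $h>0$ and $h'<0$ on $[0,2]$. Uniformly for $a\le S$,
$$q_a=\Theta(1),\qquad g_a=\Theta(1/S),\qquad\log(g_a/g_{a+1})=\Theta(1/S).\tag{12}$$
Let $\delta=S^{-1/3}$, and parametrize the costs by $c_i=e^{-\theta_i}$ with $\theta\in[0,2\delta]^N$. Fix a policy. Let $Q_t(\theta)$ be the expected sum, over all pairs of jobs, of the inversion terms in which at least one of the two ages lies in $[t/2,t)$. Then $\sum_{t\in\mathcal T}Q_t(\theta)$ is at most twice the regret at $\theta$.

Take $t\in\mathcal T$ with $BS^{2/3}\le t\le S/2$, where $B\ge16$ is a large constant. Let $\epsilon=t^{-1/2}\le\delta/4$. Given $\theta\in[0,\delta]^N$, choose $i,j$ by Lemma D.1. Put $\theta'=\theta+4\epsilon\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector.

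Fix $a\in[t/2,t)$. By (12), as $b$ runs from $0$ to $\lfloor S\rfloor$, the quantity $\log(g_b/g_a)$ decreases from above $2\delta$ to below $-2\delta$, in steps of size $O(1/S)$. So there are $\gtrsim\epsilon S$ ages $b\le S$ for which
$$\log\frac{c_jg_b}{c_ig_a}\in[\epsilon,3\epsilon]\quad\text{at }\theta.$$
For these ages the same logarithm lies in $[-3\epsilon,-\epsilon]$ at $\theta'$.

For each such pair $(a,b)$, one order is an inversion at $\theta$ and the other is an inversion at $\theta'$. Either costs $\gtrsim\epsilon/S$. Split $E_{ij}$ by order, as in Lemma D.2. By (9), one of these inversions has probability at least $e^{-16N}/(4N^2)$ under its own parameter. There are $\gtrsim t\epsilon S$ pairs, so
$$Q_t(\theta)+\sum_{l=1}^NQ_t(\theta+4\epsilon\mathbf e_l)\gtrsim t\epsilon^2=1.$$
Integrating over $[0,\delta]^N$ shows that the average of $Q_t$ over $[0,2\delta]^N$ is $\Omega(1)$. This cube does not depend on $t$, and there are $\Omega(\log S)$ admissible values of $t$. Hence $R(S)\gtrsim\log S$.

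**Upper bounds in (c).** Let $\nu=1/(r-1)$ and $z_a=e^{-a/(\nu S)}\in(0,1]$. Then $q_a=\Theta(z_a^\nu)$ and
$$g_a=\frac{w(1-e^{-1/S})+(1-w)(1-e^{-r/S})z_a}{w+(1-w)z_a}=\Theta(1/S).$$
The derivative of $\log g_a$ with respect to $z_a$ is $\Theta(1)$, so
$$|\log(g_a/g_b)|=\Theta(|z_a-z_b|).\tag{13}$$

Put $\epsilon'=\epsilon+1/S$. We have $q_b=\Theta(S\int_{z_{b+1}}^{z_b}z^{\nu-1}dz)$ and $z_b-z_{b+1}\lesssim1/S$. The sum of $q_b$ over the ages with $|\log(g_a/g_b)|\le\epsilon$ is therefore $\lesssim S\epsilon'(z_a+\epsilon')^{\nu-1}$. Hence
$$I(t,\epsilon)\lesssim\epsilon\epsilon'\,\Sigma,\qquad\Sigma=\sum_{a<t}z_a^\nu(z_a+\epsilon')^{\nu-1}.$$

For $t\le S$ we have $\Sigma\lesssim t$ and $H(t)\lesssim1$, so these epochs contribute $O(\log S)$. The epochs $t>S^2$ contribute $O(1)$ by (3). It remains to consider $S<t\le S^2$, where $\epsilon'\le\epsilon+t^{-1/2}$.

If $r\le3$, then $\nu\ge1/2$ and each summand of $\Sigma$ is $\lesssim\min\{1,(Sz_a)^\nu\}$. Thus $\Sigma\lesssim S\log S$ and $H(t)\lesssim(S/t)\log S$. These terms sum to $O(\log S)$.

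If $r>3$, then $\nu<1/2$. Bounding each summand by $z_a^{2\nu-1}$ gives $\Sigma\lesssim Sz_t^{2\nu-1}$. Splitting the sum at $z_a=\epsilon'$ gives $\Sigma\lesssim S(\epsilon')^{2\nu-1}$. Therefore
$$H(t)\lesssim\min\{(S/t)z_t^{2\nu-1},\ St^{-1/2-\nu}\}.$$
Let $t_0=(\nu/4)S\log S$. For $t\le t_0$ we have $z_t\ge S^{-1/4}$, and the first bound sums to $O(S^{\beta/2})$. For $t>t_0$, the second bound sums to $O(St_0^{-1/2-\nu})=O(S^\beta(\log S)^{\beta-1})$.

**The lower bound in (c) for $r>3$.** Take $t=\lceil S\log S\rceil$ and $\epsilon=t^{-1/2}$. Let $a_0$ be the least age with $z_{a_0}\le\zeta\epsilon$, for a small constant $\zeta>0$. Then $a_0\sim(\nu/2)S\log S$.

All ages in $[a_0,a_0+S]$ are below $t$ and have $q_a\gtrsim\epsilon^\nu$. By (13), their log prices are within $\epsilon$ of one another. Thus $I(t,\epsilon)\gtrsim S\epsilon^{1+2\nu}$, and (10) gives $R(S)\gtrsim S^\beta(\log S)^{\beta-1}$. ∎

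### F.2 Proof of Theorem 4.2

We split the terms of (4) as in Appendix C, but now sum over all pairs of jobs together.

**Inversion terms with $a<t$.** In the $\{i,j\}$-schedule, let $(i,a)$ be served in a run of epoch $t$ while $j$ waits at age $y$. By (7) and (1), its inversion terms sum to at most
$$(\eta_{i,t}+\eta_{j,t})\,q_a\sum_{b\ge y}q_bg_b\le(\eta_{i,t}+\eta_{j,t})\,q_aq_y.\tag{14}$$
Here $q_aq_y$ is the conditional probability that $X_i>a$ and $X_j>y$. On that event, the actual schedule serves $(i,a)$ in the same slot.

Let $n_{i,t}$ count the units $(i,a)$ with $a<t$ that are actually served in runs of epoch $t$. Let $f_{i,t}=\sum_{j\ne i}(\eta_{i,t}+\eta_{j,t})$. The expected total of these terms for epoch $t$ is at most $\mathbb E\sum_in_{i,t}f_{i,t}$.

We have $n_{i,t}\le X_i$ and $\sum_in_{i,t}\le2t$. Also $f_{i,t}$ is independent of $X_i$, and $\mathbb Ef_{i,t}^4\lesssim N^4/t^2$ by (5). Hölder's inequality gives
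$$\mathbb E\sum_in_{i,t}f_{i,t}\le\Big(\mathbb E\sum_in_{i,t}\Big)^{3/4}\Big(\mathbb E\sum_iX_if_{i,t}^4\Big)^{1/4}\lesssim\min\{t,NM\}^{3/4}(NM)^{1/4}\frac N{\sqrt t}.$$
The sum over $\mathcal T$ is $O(N^{3/2}M^{1/2})$. If the hazard rate is nonincreasing, all deficits vanish and every run lasts one slot. There are then no other terms, which proves (b).

**Long runs.** Write $\kappa_t=\kappa(t,t^{-1/2})$. Suppose that a long run of $i$ in epoch $t$ contributes a positive deficit term or a positive inversion term with $a\ge t$. Then $q_t>0$ and the run has price $g_t$. Let $y$ be the age of $j$ during the run.

All true and estimated costs lie in $[1/2,1]$. Hence $g_y\le2g_t$, and every unit $(j,b)$ involved has $b\ge y$ and $g_b\ge g_t/2$. By (1), the sum of $q_b$ over these units is at most $2q_y/g_t$. Using (7) as in (8), the contribution is
$$\lesssim\big(1+\sqrt t\max_l\eta_{l,t}\big)\,\frac{\kappa_tq_y}{g_t}.$$

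Let $V_{ij}$ be the event that such a run exists in the $\{i,j\}$-schedule. Let $\alpha$ be the least age with $g_\alpha\le2g_t$, so that $y\ge\alpha$. Condition on the tape. Then $\mathbb E[q_tq_y\mathbf 1_{V_{ij}}]$ is at most the probability that $i$ has the actual long run of epoch $t$, that $X_i>t$, and that $X_j>\alpha$.

There is at most one actual long run, so these probabilities sum over pairs to at most $\min\{Nq_\alpha,N^2q_t\}$. By (5), $\mathbb E[1+\sqrt t\max_l\eta_{l,t}]\lesssim\sqrt{\log N}$. Epoch $t$ therefore contributes
$$\lesssim\sqrt{\log N}\cdot\frac{\kappa_t}{g_t}\min\Big\{\frac{Nq_\alpha}{q_t},N^2\Big\}.$$
Lemma A.1(b) gives $\kappa_t/g_t\le\min\{t,\ M/\sqrt t,\ q_t/(g_t\sqrt t)\}$. We distinguish two cases.

- If $tg_t\le1/4$, Lemma A.1(c) gives $q_\alpha\le2q_t$. The contribution is $\lesssim\sqrt{\log N}\,N\min\{t,M/\sqrt t\}$.
- If $tg_t>1/4$, the contribution is $\lesssim\sqrt{\log N}\min\{N\sqrt t,N^2M/\sqrt t\}$.

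Summing both bounds over $\mathcal T$ proves (a).

**Geometric service times.** Here $g_a=1/M$ and $D_a=0$ for all $a$, and the upper bound follows from (b). For means in $[0,1]$, omit the projection and replace $\eta_{i,t}$ by $|\hat c_{i,t}-c_i|$. Because the price is constant, (14) still holds, and the rest of the argument is unchanged.

For the lower bound, let $\epsilon=(4NM)^{-1/2}$. Draw the $c_i$ independently and uniformly from $\{1-\epsilon,1\}$. Fix a pair $i,j$, the other mean costs, and ages $a,b<\lceil M\rceil$.

In the $\{i,j\}$-schedule, one of $(i,a)$ and $(j,b)$ is served by slot $2\lceil M\rceil+\sum_{l\ne i,j}X_l$. By Markov's inequality, this is at most $4NM$ with probability at least $1/2$. Under $(c_i,c_j)=(1-\epsilon,1)$, one of the two orders is thus established by slot $4NM$ with probability at least $1/4$.

That order is an inversion either for these costs or for the exchanged costs. In the latter case it has probability at least $e^{-2}/16$ by (9). An inversion costs $q_aq_b\epsilon/M$, and $u_{\lceil M\rceil}\ge(1-1/e)M$. Summing over ages and pairs, the average regret is $\gtrsim N^2M\epsilon=\frac12N^{3/2}M^{1/2}$. ∎
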